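# Multiscale Partitioned Regression: Oracle Efficiency with Many Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local partitioned regression estimates marginal effects in additive, semilinear interaction and varying coefficient models that contain an unknown function of $d$ further regressors. We ask how large $d$ may be if a feasible estimator is to do as well as an oracle who knows that function. The design is assumed nondegenerate on a cube. The Hölder orders are $\beta>1$ for the functions of interest and $s>0$ for the nuisance function. For the design they are $a>1$ in the regressor of interest and $\alpha>0$ in the others.

First, for $s\le 1+2\alpha$ we find the exact critical dimension $d^*$. If $d<d^*$, a feasible estimator is asymptotically equivalent to the oracle, uniformly over the model, and its tuning needs only an upper bound on $s,a,\alpha$. If $d\ge d^*$, no estimator is uniformly equivalent to the oracle. If $d>d^*$, every estimator misses the oracle rate at some fixed distribution.

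Second, again for $s\le1+2\alpha$, we obtain the minimax rate in every dimension up to a constant factor, or up to a logarithm if $(a-1)d=3s$.

The known bound of fewer than ten regressors rests on the orders $\beta=3$, $s=2$, $a=\alpha=4$. For these orders, $d^*=22$.

**Keywords:** Nonparametric, Additive Model, Varying Coefficient Models, Oracle Efficiency, Pairwise Differences, Minimax Rate.

## 1 Introduction

Applied work often concerns the marginal effect of one variable, while many others enter as controls. A model that leaves both effects nonparametric is

$$Y_i=k(X_i)+l(Z_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with $X_i$ scalar and $Z_i$ of dimension $d$. If $l$ were known, $k'(x_0)$ could be estimated by a one-dimensional smoother. An estimator that matches this smoother without knowing $l$ is called oracle efficient.

Christopeit and Hoderlein (2004), henceforth CH, proposed local partitioned regression (LPR) for (1.1) and for several models with interactions. Their Theorems 3.1–3.3 give normal limits for estimators that involve unknown conditional expectations. Their Theorem 4.2 treats the feasible estimator in (1.1). With three derivatives of $k$, and preestimation kernels of order two for the regression and four for the density, they state that fewer than ten regressors can be accommodated.

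Our main contribution is to locate the true limit, for (1.1) and for Models II and III of CH. We work with Hölder classes and a nondegenerate design on a cube. When the order $s$ of $l$ is at most $1+2\alpha$, where $\alpha$ is the order of the design in $z$, uniform oracle efficiency is possible if and only if $d<d^*$, with $d^*$ given in (4.2). For the orders used by CH this means $d\le21$. For $d\ge22$ the minimax rate is then $n^{-10/(d+13)}$. For $s>1+2\alpha$ we prove a sufficient condition and a necessary condition, which need not coincide.

The estimator removes $l$ by differencing observations with close values of $Z$. It writes the local slope as a telescoping sum over bandwidths and matches in $Z$ at a different resolution in each term. Wide bandwidths permit very close matches. At narrow bandwidths the matches are coarser, but smoothness of the design in $x$ cancels most of the resulting bias.

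Oracle efficiency in (1.1) was studied by Linton (1997) and Fan, Härdle and Mammen (1998). Hengartner and Sperlich (2005) obtain optimal rates with many covariates when the density is sufficiently smooth. The closest result known to us is that of Wahl (2014), for integrated risk. His Theorem 3 lets the smoothness of $l$ and of the design add up, which in our notation leads to the condition

$$\frac{s+\alpha}{d}>\frac{\beta}{2\beta+1}. \tag{1.2}$$

For the orders of CH this is $d\le13$. Our sufficient condition holds whenever (1.2) does. Guo, Yuan and Zhang (2019) estimate derivatives when $l$ is a sparse additive function. Second-order estimators of related local parameters, with one covariate resolution per bandwidth, appear in Bonvini and Kennedy (2022), Kennedy et al. (2024) and Zhang, Liu and Zhang (2026).

Several ingredients are borrowed.

- Pairwise differencing is as in Ahn and Powell (1993), and inverse density weighting as in Kim, Linton and Hengartner (1999).
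- Projection kernels of dimension above $n$ are due to Robins et al. (2008).
- Combining close pairs with a polynomial fit at the nearest neighbour scale is the idea of Dobriban et al. (2026) and Aronow and Lopatto (2026) for variance estimation. Hou and Li (2026) use it for treatment effects.
- A telescoping sum with level-dependent accuracy is familiar from multilevel Monte Carlo (Giles (2008)).
- The lower bound uses mixtures as in Robins et al. (2009). Squared partitions of unity and factorization over clusters are used in the same way by Aronow and Lopatto (2026).

Section 2 sets out the models and Section 3 constructs the estimator. Section 4 states the results, and Section 5 lists open questions. The proofs are in two appendices.

## 2 Models and Assumptions

### 2.1 The Models

We observe iid copies of $(Y_i,X_i,Z_i,T_i)$ with

$$Y_i=g(X_i)^\top P_i+l(Z_i)+\varepsilon_i,\qquad P_i=(\lambda(Z_i)^\top,T_i^\top)^\top. \tag{2.1}$$

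The vector function $\lambda$ is known and has first coordinate one. The additional regressors $T_i$ may be absent. We write $g=(g_\lambda,g_T)$ accordingly and denote the first coordinate of $g$ by $k$. The target is $\theta=g'(x_0)$ for a fixed $x_0\in(0,1)$.

In the terminology of CH, $P_i=1$ is *Model I*, that is (1.1). The choice $P_i=\lambda(Z_i)$ is *Model II*, and $P_i=(1,T_i^\top)^\top$ is *Model III*.

### 2.2 Assumptions

For $\gamma>0$, let $\|\cdot\|_\gamma$ be the Hölder norm. It is the maximum of the sup norms of the derivatives of order below $\gamma$ and of the Hölder constants, with exponent $\gamma+1-\lceil\gamma\rceil$, of those of order $\lceil\gamma\rceil-1$. Thus $\|\cdot\|_1$ is the Lipschitz norm. These norms are taken entrywise. All densities are denoted by $f$. Put $\tilde P_i=(1,T_i^\top)^\top$ and

$$\Omega(x,z)=f(x,z)\,\mathbb E[\tilde P_i\tilde P_i^\top\mid X_i=x,Z_i=z].$$

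In Models I and II, $\Omega$ is simply the joint density. Fix $\beta>1$, $a>1$, $s>0$, $\alpha>0$ and $L\ge2$.

**(A1)** $(X_i,Z_i)$ has a density on $[0,1]^{1+d}$, and the entries of $T_i$ are bounded by $L$. For all $x,z$, $\|\Omega(\cdot,z)\|_a\le L$ and $\|\Omega(x,\cdot)\|_\alpha\le L$.

**(A2)** The eigenvalues of $\Omega(x,z)$ are at least $1/L$. The coordinates of $\lambda$ are linearly independent, and $\|\lambda\|_{\max(s,\alpha)}<\infty$.

**(A3)** $\|g\|_\beta\le L$ and $\|l\|_s\le L$.

**(A4)** $\mathbb E[\varepsilon_i\mid X_i,Z_i,T_i]=0$ and $\mathbb E[\varepsilon_i^2\mid X_i,Z_i,T_i]\le L$.

Let $\mathcal M$ be the class of these distributions. A rectangular support and a density bounded below are also used in Appendix 2 of CH. In Model III, (A2) is a uniform, and hence stronger, version of their identifiability condition. Heteroscedasticity is allowed.

### 2.3 The Oracle

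Fix integers $q\ge\max(\beta,a,s,\alpha)$ and $p$ with $\beta-1\le p\le q$. Let $\mathsf L_{b,x}[y_i]$ be the slope at $x$ of the least squares polynomial fitted to the points $(X_i,y_i)$ with $|X_i-x|\le b/2$. Vectors $y_i$ are treated coordinatewise.

The matrix $\Sigma(x)=\mathbb E[P_iP_i^\top\mid X_i=x]$ is uniformly positive definite, since (A2) gives

$$f(x)\,c^\top\Sigma(x)c\ge L^{-1}\Big(\int(c_\lambda^\top\lambda)^2dz+|c_T|^2\Big).$$

The oracle of degree $p$ and bandwidth $h$ is

$$\theta^{or}=\mathsf L_{h,x_0}\big[g(X_i)+\Sigma(X_i)^{-1}P_i\varepsilon_i\big]. \tag{2.2}$$

In Model I this is exactly the local polynomial slope of $Y_i-l(Z_i)$. In the other models it is the usual linearized form of the fit with varying coefficients. Its best rate is $n^{-r_0}$, where

$$r_0=\frac{\beta-1}{2\beta+1}.$$

## 3 The Multiscale Estimation Principle

### 3.1 Quasidifferencing over Pairs

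A number is dyadic if it is a power of $1/2$. For dyadic $\delta$, the $\delta$-cells are the cubes of the regular grid of side $\delta$ in $[0,1]^d$. Let $\Pi_\delta$ be the orthogonal projection in $L^2([0,1]^d)$ onto functions that are polynomials of degree at most $2q$ on each $\delta$-cell. Its kernel $\Pi_\delta(z,z')$ is bounded by $C\delta^{-d}$ and vanishes unless $z,z'$ share a cell.

The following orders motivate the construction and are not used as proof. A slope of bandwidth $b$, computed from differences weighted by $\Pi_\delta$, carries a matching noise $(n^2b^3\delta^d)^{-1/2}$ and a bias $\delta^{s+\alpha}/b$. For the *difference* of the slopes at bandwidths $b$ and $2b$, the bias is only $b^{-1}\min(b^a,\delta^\alpha)\delta^s$. We therefore use the bandwidths

$$b_j=2^{J-j}h,\qquad j=0,\dots,J,\qquad 1/2<b_0\le1,$$

and give each its own dyadic resolution $\delta_j$. We require $\delta_j\le H$, where $H$ is the largest dyadic number with $H^d\le n^{-1}\log^6n$. Write $\Pi_j=\Pi_{\delta_j}$.

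### 3.2 Preestimation

Split the sample into one preliminary block and $M$ triples of blocks. All blocks have size $N$, except the very last, which has size $n-3MN\ge N$.

From the preliminary block compute the histogram $\hat\Omega$, that is, the sum of $\tilde P_i\tilde P_i^\top$ over a cube in $[0,1]^{1+d}$ divided by $N$ times its volume. The cubes have dyadic side $H_0\asymp n^{-1/(2d+2)}$. With $\iota$ the first unit vector, set

$$\omega_i=\iota^\top\hat\Omega(X_i,Z_i)^{-1}\tilde P_i .$$

Let $K$ be a smooth probability density with compact support in $(0,1)$, and let $H_1=n^{-1/(4q+8)}$. From the same block compute

$$\hat Q(x)=\frac1{NH_1}\sum_iK\Big(\frac{X_i-(1-H_1)x}{H_1}\Big)P_iP_i^\top,\qquad \hat\Sigma=\hat Q/\hat Q_{11}.$$

In Model I, $\omega_i$ is the reciprocal of a histogram and $\hat\Sigma=1$.

### 3.3 The Estimator

A *sweep* takes a current estimate $\tilde g$ and a fresh triple $I_1,I_2,I_3$, and returns a new estimate $\hat g$.

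**1.** On $I_1$, regress $Y_i-\tilde g(X_i)^\top P_i$ on polynomials in $Z_i$ of degree at most $q$, separately in each $H$-cell. Call the fit $\tilde l$.

**2.** Put $R_i=Y_i-\tilde g(X_i)^\top P_i-\tilde l(Z_i)$. For $i\in I_3$ form the quasidifferences

$$V_{ij}=\hat\Sigma(X_i)^{-1}P_i\,\frac1N\sum_{i'\in I_2}\Pi_j(Z_i,Z_{i'})\,\omega_{i'}\,(R_i-R_{i'}). \tag{3.1}$$

**3.** Let $\mathsf L_j=\mathsf L_{b_j,x}$ be computed on $I_3$, with degree $q$ for $j<J$ and degree $p$ for $j=J$. Put $\mathsf L_{-1}=0$ and

$$\hat g'(x)=\mathsf L_J[\tilde g(X_i)]+\sum_{j=0}^J(\mathsf L_j-\mathsf L_{j-1})[V_{ij}],\qquad x\in[0,1]. \tag{3.2}$$

**4.** Integrate $\hat g'$. Choose the constants so that $\hat g_\lambda(0)=0$, and so that $\hat g_T(X_i)$ has the same average over $I_3$ as the $T$-part of $\tilde g(X_i)+V_{i0}$.

Start from $\tilde g=0$ and perform $M$ sweeps. The estimator $\hat\theta$ is the final $\hat g'(x_0)$. It is set to zero if any required inverse does not exist.

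## 4 Feasible Estimation and Its Limits

For $m\ge\beta$ define

$$\tau(m)=\min\Big\{\frac m{s+\alpha},\frac{(m-a)_+}{s}\Big\},\qquad r(m)=\frac{2(m-1)}{2m+1+d\,\tau(m)} .$$

Put $\bar m=\max\{\beta,\,a(s+\alpha)/\alpha\}$ and

$$r_*=\min\{r(\beta),r(\bar m)\},\qquad \bar r=\min\{r_0,r_*\}. \tag{4.1}$$

The critical dimension is

$$d^*=\min_{m\in\{\beta,\bar m\}}\frac{2(m-1)/r_0-2m-1}{\tau(m)}, \tag{4.2}$$

where division by zero gives $+\infty$. By construction $r_*-r_0$ has the sign of $d^*-d$.

### 4.1 Oracle Efficiency

Let $h=n^{-1/(2\beta+1)+o(1)}$ with $nh^{2\beta+1}=O(1)$. Choose

$$M=\lceil\log n\rceil,\qquad N=\lfloor n/\log^2n\rfloor,\qquad \delta_j=\text{largest dyadic number}\le H(h/b_j)^{3/d}. \tag{4.3}$$

The orders $s,a,\alpha$ enter this tuning only through their upper bound $q$.

**Theorem 4.1.** *Let (A1)–(A4) hold. Suppose that $s\le1+2\alpha$ and $d<d^*$. More generally, for any $s>0$, suppose that*

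$$\max\{au,\alpha v\}+\min\Big\{sv,\,(1+\alpha)v+\frac{s-1}d\Big\}>u+r_0 \tag{4.4}$$

*for all $u\in[0,1/(2\beta+1)]$, where $v=(2-2r_0-3u)/d$. Then, with the tuning (4.3), for every $t>0$,*

$$\sup_{\mathbb P\in\mathcal M}\mathbb P\big(\sqrt{nh^3}\,|\hat\theta-\theta^{or}|>t\big)\to0 .$$

Let $\kappa_2=1/12$ and $\kappa_4=1/80$ be the moments of the uniform kernel.

**Corollary 4.2.** *In Theorem 4.1 take $\beta=3$ and $p=2$. Let $g'''$ be continuous at $x_0$, and let $\varepsilon_i$ be independent of the regressors with variance $\sigma^2>0$. Then*

$$\sqrt{nh^3}\Big(\hat\theta-\theta-h^2\frac{\kappa_4}{6\kappa_2}g'''(x_0)\Big)\xrightarrow{d}\mathcal N\Big(0,\frac{\sigma^2}{\kappa_2f(x_0)}\Sigma(x_0)^{-1}\Big).$$

**Remark 4.1:** This is the covariance that Theorems 3.1–3.3 of CH give for the infeasible derivative estimators. In Model I the bias is theirs without its term in $k''$.

**Remark 4.2:** In (4.4), $v\ge1/d$, so the left side is at least $(s+\alpha)/d$. The right side is at most $\beta/(2\beta+1)$. Hence (1.2) implies (4.4) for every $s$.

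**Remark 4.3:** Take $\beta=3$, $s=a=2$ and *any* $\alpha>0$. The left side of (4.4) is at least $2u+v+1/d$. For $d\le8$ this is at least $u+17/56$, which exceeds $u+2/7$. So fewer than ten regressors can be handled with an arbitrarily small amount of smoothness of the design in $z$.

### 4.2 Beyond the Critical Dimension

For the next result take $h=n^{-\bar r/(\beta-1)}$, a sufficiently large constant $M$, and $N=\lfloor n/(3M+1)\rfloor$. Let $\delta(b)$ be the solution of

$$\min(b^a,\delta^\alpha)\,\delta^s=(n^2b\,\delta^d)^{-1/2}, \tag{4.5}$$

and let $\delta_j$ be the largest dyadic number below $\min\{n^{-1/d},\delta(b_j)\}$. Truncate the coordinates of $\hat\theta$ to $[-L,L]$.

**Theorem 4.3.** *Let (A1)–(A4) hold with $s\le1+2\alpha$. For every $d$ with $(a-1)d\ne3s$,*

$$\sup_{\mathbb P\in\mathcal M}\big(\mathbb E|\hat\theta-\theta|^2\big)^{1/2}\le Cn^{-\bar r}.$$

*If $(a-1)d=3s$, the bound holds with an additional factor $\log n$.*

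The converse needs no restriction on $s$.

**Theorem 4.4.** *Let $\mathcal M_0\subset\mathcal M$ consist of the distributions with standard normal errors independent of the regressors. Let $\check\theta$ be any sequence of estimators.*

*(i) There is $c>0$, not depending on $\check\theta$, such that for large $n$*

$$\sup_{\mathcal M_0}\mathbb P(|\check\theta-\theta|\ge cn^{-\bar r})\ge1/4 .$$

*(ii) If $d\ge d^*$ and $h\asymp n^{-1/(2\beta+1)}$, there is $t>0$ such that*

$$\limsup_n\,\sup_{\mathcal M_0}\mathbb P(\sqrt{nh^3}\,|\check\theta-\theta^{or}|>t)>0 .$$

*(iii) If $d>d^*$ and $r'>r_*$, there is a single $\mathbb P\in\mathcal M_0$ with*

$$\limsup_n\mathbb P(|\check\theta-\theta|\ge n^{-r'})\ge1/8 .$$

*In particular, $n^{r_0}(\check\theta-\theta)$ fails to be bounded in probability at some fixed distribution.*

**Remark 4.4:** For $\beta=3$, $s=2$ and $a=\alpha\ge2$, formula (4.2) gives $d^*=5\alpha+2$. The last row of the table has the orders used by CH.

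| $a=\alpha$ | largest $d$ under (1.2) | largest $d$ with uniform oracle efficiency | minimax rate for larger $d$ |
|---|---|---|---|
| 2 | 9 | 11 | $n^{-6/(d+9)}$ |
| 3 | 11 | 16 | $n^{-8/(d+11)}$ |
| 4 | 13 | 21 | $n^{-10/(d+13)}$ |

At $d=22$ in the last row, the oracle rate $n^{-2/7}$ is still attained, but uniform equivalence to the oracle is not.

## 5 Outlook

For $s\le1+2\alpha$ the dimension problem of LPR has an exact answer in Models I–III. For $s>1+2\alpha$ there can be a gap between (4.4) and $d<d^*$. The rough-design results of Aronow and Lopatto (2026) suggest that the threshold then takes a different form. We have also not decided whether the logarithm in Theorem 4.3 is necessary.

Models IV and V of CH are not covered. Finally, our sample splitting is designed for the proofs, and we make no claim about performance in small samples.

## 6 Appendix 1

Here we prove the upper bounds. Throughout, $n$ is large and the tuning is one of the two in Section 4. The constants $c,C$ are uniform over $\mathcal M$ and over sweeps. Moving $g_\lambda(0)^\top\lambda$ into $l$ changes only constants, so we assume $g_\lambda(0)=0$.

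### 6.1 Auxiliary Lemmata

Write the regression in step 1 of a sweep as $\mathsf S[y_i](z)=\sum_{i\in I_1}S_i(z)y_i$. Write $w_{ij}=w_{ij}(x)$ for the weights of $\mathsf L_j-\mathsf L_{j-1}$, and put $n_3=|I_3|$.

Let $\mathcal G$ be the $\sigma$-algebra generated by the preliminary block, the regressors in all blocks $I_1$, and the $X_i$ in all blocks $I_3$.

**Lemma A1.1.** *There are $c_0>0$ and an event in $\mathcal G$ of probability at least $1-n^{-2}$ on which the following hold, with $\eta=n^{-c_0}\ge H^s$.*

*(a) $\|\hat\Omega^{-1}\Omega-I\|_\infty\le\eta$, $\ \|\hat\Sigma^{-1}\|_a\le C$ and $\|\hat\Sigma^{-1}\Sigma-I\|_1\le\eta$.*

*(b) $\mathsf S$ reproduces polynomials of degree at most $q$ on each $H$-cell. Each $S_i$ is such a polynomial on the cell of $Z_i$ and zero elsewhere. Moreover $|S_i|\le C/(NH^d)$ and $\sum_i|S_i|\le C$.*

*(c) For all $x$, $w_{ij}=0$ unless $|X_i-x|\le b_j$, and*

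$$\sum_iw_{ij}=0,\qquad\sum_i|w_{ij}|\le C/b_j,\qquad\sum_iw_{ij}^2\le C/(n_3b_j^3).$$

*The same holds for the weights of $\mathsf L_j$. The $w_{ij}$ annihilate polynomials of degree at most $q$ if $1\le j<J$, and of degree at most $p$ if $j=J$.*

**Proof.** (a) By Bernstein's inequality, $\|\hat\Omega-\Omega\|_\infty\le C(H_0^{\min(\alpha,1)}+n^{-1/5})$ outside an event of probability $n^{-3}$.

With $Q(x)=f(x)\Sigma(x)$ we have

$$\mathbb E\hat Q(x)=\int K(v)\,Q((1-H_1)x+H_1v)\,dv .$$

Hence $\|\mathbb E\hat Q\|_a\le\|Q\|_a\le C$ and $\|\mathbb E\hat Q-Q\|_1\le CH_1^{\min(a-1,1)}$. The terms averaged in $\hat Q$, and their first $q+1$ derivatives, are bounded by $Cn^{1/4}$. Hoeffding's inequality on a grid of mesh $n^{-2}$ shows that $\hat Q-\mathbb E\hat Q$ and its first $q$ derivatives are uniformly $O(n^{-1/5})$, again outside probability $n^{-3}$. Since $\Omega$ and $Q$ are uniformly positive definite, (a) follows for small $c_0$.

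(b), (c) Divide every $H$-cell into a large fixed number of equal subcubes. Divide $[0,1]$ into equal intervals whose length is a small fixed fraction of $h$. The expected counts are at least $c\log^4n$. By Bernstein's inequality, all counts in all sweeps lie between half and twice their means, outside probability $n^{-3}$.

A polynomial of degree at most $q$ exceeds half its maximum modulus on a subcube, or subinterval, of fixed relative size. Hence, in rescaled monomials, the Gram matrices have smallest eigenvalue at least $cNH^d$ in a cell and $cn_3b_j$ in a window. The bounds now follow from the least squares formula. The annihilation property holds because both smoothers return the exact slope of such polynomials. ■

From now on we work on this event. Define

$$\rho(z)=\int_0^1\iota^\top\hat\Omega(x,z)^{-1}\Omega(x,z)\,\iota\,dx,\qquad D_j\varphi=\varphi\,\Pi_j\rho-\Pi_j(\varphi\rho),$$

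and

$$U_0=l-\mathsf S[l(Z_i)],\qquad \chi(\delta)=\delta^s+\delta^{1+\alpha}H^{s-1}.$$

Note that $\|\rho-1\|_\infty\le\eta$, and that $\chi(\delta_j)\le2H^s\le2\eta$.

**Lemma A1.2.** *(a) If $\varphi$ is a polynomial of degree at most $q$ on each $H$-cell, then $\|D_j\varphi\|\le C\eta\|\varphi\|$ in each of the norms $L^1$, $L^2$, $L^\infty$.*

*(b) $\|U_0\|_\infty\le CH^s$ and $\|D_jU_0\|_\infty\le C\chi(\delta_j)$. For any function $\Psi$,*

$$\Big|\int\Psi\,D_jU_0\Big|\le C\min\{\|\Psi\|_\infty,\ \delta_j^\alpha\|\Psi\|_\alpha\}\,\chi(\delta_j).$$

**Proof.** Drop the index $j$. The operator $\Pi$ is bounded in all three norms and fixes $1$ and $\varphi$. So $D\varphi=\varphi\,\Pi(\rho-1)-\Pi(\varphi(\rho-1))$, which gives (a).

Comparing $l$ with a Taylor polynomial on each $H$-cell gives $\|U_0\|_\infty\le CH^s$. Now fix a $\delta$-cell, and let $l_1$ be the Taylor polynomial of $l$ at its centre. Write

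$$U_0=\pi+l_2,\qquad \pi=l_1-\mathsf S[l(Z_i)],\qquad l_2=l-l_1 .$$

On the $\delta$-cell, $|l_2|\le C\delta^s$. The polynomial $\pi$ is bounded by $CH^s$ on the enclosing $H$-cell, so its gradient is bounded by $CH^{s-1}$.

Since $\delta\le H\le H_0$, the histogram $\hat\Omega(x,\cdot)$ is constant on the $\delta$-cell. Hence $\rho=\rho_1+\rho_2$ there, with $\rho_1$ a polynomial of degree at most $q$ and $|\rho_2|\le C\delta^\alpha$.

Let $\pi_0$ be $\pi$ minus its value at the centre. The operator $D$ acts cell by cell and annihilates constants, and $\Pi$ fixes $\rho_1$ and $\pi_0\rho_1$. Therefore

$$|D\pi|=|\pi_0\Pi\rho_2-\Pi(\pi_0\rho_2)|\le C\delta^{1+\alpha}H^{s-1},\qquad |Dl_2|\le C\delta^s .$$

This proves the sup norm bound, and with it the bound involving $\|\Psi\|_\infty$.

For the remaining bound write $\Psi=\Psi_1+\Psi_2$ on the cell, where $\Psi_1$ is a Taylor polynomial and $|\Psi_2|\le C\delta^\alpha\|\Psi\|_\alpha$. The contribution of $\Psi_2$ is as claimed. The projection $\Pi$ is self-adjoint and fixes $\Psi_1$ and $\Psi_1\pi$. Integrating over the cell,

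$$\int\Psi_1DU_0=\int\Psi_1U_0(\Pi\rho-\rho)=\int\Psi_1l_2(\Pi\rho-\rho).$$

The last integrand is bounded by $C\|\Psi\|_\alpha\delta^{s+\alpha}$. Summing over cells completes the proof. ■

**Lemma A1.3.** *(a) $r(m)\ge r_*$ for all $m\ge\beta$.*

*(b) If $s\le1+2\alpha$ and $1\le y\le2$, then $(1+\alpha)y+s-1\ge sy$. In particular, $\chi(\delta)\le2\delta^s$ for $H^2\le\delta\le H$.*

**Proof.** (a) Put $m_1=a(s+\alpha)/\alpha$. The formula for $r(m)$ is increasing on $(1,a]$ and on $[m_1,\infty)$. On $[a,m_1]$ it is a ratio of affine functions, hence monotone. Its minimum over $[\beta,\infty)$ is therefore attained at $\beta$ or at $\bar m$.

(b) The inequality is affine in $y$ and holds at both endpoints. Apply it with $\delta=H^y$. ■

### 6.2 Overview of the Proof

Put $\|\xi\|_*=(\mathbb E[|\xi|^2\mid\mathcal G])^{1/2}$. For the input of a sweep let

$$e=g-\tilde g,\qquad \mathcal E=\|e(0)\|_*+\sup_x\|e'(x)\|_* .$$

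Define $\hat e$ and $\hat{\mathcal E}$ in the same way for the output. By Minkowski's inequality,

$$\big\|\,\|e\|_\infty\big\|_*\le\mathcal E,\qquad \|e(x)-e(x')\|_*\le\mathcal E|x-x'|.$$

Let $\theta_3^{or}(x)$ be the oracle (2.2), computed at $x$ from $I_3$ alone. Put

$$\mathcal O=h^{\beta-1}+(n_3h^3)^{-1/2},\qquad \mathcal V=h^{-1}N^{-1/2}+\sum_j(Nn_3b_j^3\delta_j^d)^{-1/2},$$

$$\mathcal B=\sum_jb_j^{-1}\min(b_j^a,\delta_j^\alpha)\chi(\delta_j),\qquad \mathcal K=(J+1)\eta+\mathcal O+\mathcal V .$$

**Proposition A1.4.** *Every sweep satisfies*

$$\sup_x\|\hat g'(x)-\theta_3^{or}(x)\|_*\le C(\mathcal K\mathcal E+\eta\mathcal O+\mathcal V+\mathcal B), \tag{A1.1}$$

$$\hat{\mathcal E}\le C(\mathcal K\mathcal E+\mathcal O+\mathcal V+\mathcal B). \tag{A1.2}$$

The proof occupies this subsection and the next three. We first split the error into a bias term and two error terms.

The residuals are $R_i=P_i^\top e(X_i)+U(Z_i)+\varepsilon_i$, where

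$$U=l-\tilde l=U_0-U_1-U_2,\qquad U_1=\mathsf S[P_i^\top e(X_i)],\qquad U_2=\mathsf S[\varepsilon_i].$$

Lemma A1.1(b) gives $\|U_1\|_\infty\le C\|e\|_\infty$ and $\sup_z\|U_2(z)\|_*\le C(NH^d)^{-1/2}\le C$.

Let $\mathcal H$ be generated by $\mathcal G$, all earlier sweeps and the current block $I_1$. Given $\mathcal H$, the functions $e$ and $U$ are fixed and the block $I_2$ is iid. The observations in $I_3$ are independent of $I_2$ and of each other, with $Z_i\sim f(\cdot\mid X_i)$.

Lemma A1.1(a) yields

$$f(x,z)\,\mathbb E[\omega_{i'}P_{i'}\mid X_{i'}=x,Z_{i'}=z,\mathcal H]=(\lambda(z)^\top,0)^\top+O(\eta).$$

Put $\bar e=(\int_0^1e_\lambda,\,0)$ and $\gamma_j=\Pi_j\rho-1$. Using also $\|\Pi_j\lambda-\lambda\|_\infty\le C\eta$, we obtain

$$\mathbb E[\Pi_j(z,Z_{i'})\,\omega_{i'}P_{i'}^\top e(X_{i'})\mid\mathcal H]=\bar e_\lambda^\top\lambda(z)+G_j(z),$$

where

$$\|G_j\|_\infty\le C\eta\|e\|_\infty,\qquad\|\gamma_j\|_\infty\le C\eta .$$

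Averaging (3.1) over $I_2$ therefore gives

$$\bar V_{ij}:=\mathbb E[V_{ij}\mid\mathcal H,I_3]=e(X_i)-\bar e+\Sigma_i^{-1}P_i\varepsilon_i+\xi_{ij}. \tag{A1.3}$$

Here $\Sigma_i=\Sigma(X_i)$, $\hat\Sigma_i=\hat\Sigma(X_i)$ and

$$\begin{aligned}\xi_{ij}={}&(\hat\Sigma_i^{-1}P_iP_i^\top-I)(e(X_i)-\bar e)+\gamma_j(Z_i)\hat\Sigma_i^{-1}P_iP_i^\top e(X_i)\\&+\{(1+\gamma_j(Z_i))\hat\Sigma_i^{-1}-\Sigma_i^{-1}\}P_i\varepsilon_i+\hat\Sigma_i^{-1}P_i\,(D_jU-G_j)(Z_i).\end{aligned}$$

The first three terms of (A1.3) do not depend on $j$, so they telescope in (3.2). With $\bar\xi_{ij}=\mathbb E[\xi_{ij}\mid\mathcal H]$,

$$\hat g'(x)-\theta_3^{or}(x)=\sum_j\sum_iw_{ij}\big\{\bar\xi_{ij}+(\xi_{ij}-\bar\xi_{ij})+(V_{ij}-\bar V_{ij})\big\}. \tag{A1.4}$$

### 6.3 The Bias Term

Define

$$\Gamma=\hat\Sigma^{-1}\Sigma-I,\qquad \Gamma_j(x)=\hat\Sigma(x)^{-1}\mathbb E[P_iP_i^\top\gamma_j(Z_i)\mid X_i=x],$$

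$$\mu(x,z)=\hat\Sigma(x)^{-1}f(z\mid x)\,\mathbb E[P_i\mid X_i=x,Z_i=z],$$

where the preliminary estimates are held fixed. Then

$$\bar\xi_{ij}=\Gamma(X_i)(e(X_i)-\bar e)+\Gamma_j(X_i)e(X_i)+\int\mu(X_i,z)(D_jU-G_j)(z)\,dz. \tag{A1.5}$$

The matrices $\Gamma$ and $\Gamma_j$ are $\mathcal G$-measurable and have Lipschitz norm at most $C\eta$. As functions of $X_i$, the first two terms are thus Lipschitz in $\|\cdot\|_*$ with constant $C\eta\mathcal E$. By Lemma A1.1(c), their weighted sum over $i$ has norm at most $C\eta\mathcal E$.

The weighted sum of the last term is $\int\Psi_j(D_jU-G_j)$, where $\Psi_j=\sum_iw_{ij}\mu(X_i,\cdot)$ is $\mathcal G$-measurable. The function $\mu$ has bounded Hölder norms of order $a$ in $x$ and $\alpha$ in $z$. A Taylor expansion in $x$ and Lemma A1.1(c) give

$$\|\Psi_j\|_\alpha\le C/b_j,\qquad \|\Psi_j\|_\infty\le Cb_j^{a-1}\ \ (j<J),\qquad\|\Psi_J\|_\infty\le Ch^{\min(a,\beta)-1}.$$

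For $j=0$ no cancellation is needed, since $b_0>1/2$. In particular $\|\Psi_j\|_\infty\le C$ for all $j$. We now apply Lemma A1.2 to each piece of $D_jU-G_j$.

- The terms $G_j$ and $D_jU_1$ contribute at most $C\eta\mathcal E$.
- Since $\int|S_i|\le C/N$, the coefficients in $\int\Psi_jD_jU_2=\sum_{i\in I_1}\varepsilon_i\int\Psi_jD_jS_i$ are at most $C\eta/N$. This term has norm at most $C\eta N^{-1/2}$.
- The term $D_jU_0$ contributes at most $Cb_j^{-1}\min(b_j^a,\delta_j^\alpha)\chi(\delta_j)$. For $j=J$ there is an additional $Ch^{\beta-1}\chi(\delta_J)\le C\eta\mathcal O$.

Summing over $j$, and using $(J+1)\eta\le1$,

$$\Big\|\sum_{j,i}w_{ij}\bar\xi_{ij}\Big\|_*\le C\{(J+1)\eta\mathcal E+\eta\mathcal O+\mathcal V+\mathcal B\}. \tag{A1.6}$$

### 6.4 The Error Terms

Lemmas A1.1(a) and A1.2 give $\|\xi_{ij}\|_*\le C(\eta+\mathcal E)$. Given $\mathcal H$, the $\xi_{ij}$ are independent over $i$. Summing the resulting geometric series in $j$,

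$$\Big\|\sum_{j,i}w_{ij}(\xi_{ij}-\bar\xi_{ij})\Big\|_*\le C(\eta+\mathcal E)(n_3h^3)^{-1/2}. \tag{A1.7}$$

Given $\mathcal H$ and $I_3$, the sum $\sum_iw_{ij}(V_{ij}-\bar V_{ij})$ is a centred average of the $N$ iid vectors $\omega_{i'}\sum_iw_{ij}A_{ii'}$, where

$$A_{ii'}=\hat\Sigma_i^{-1}P_i\,\Pi_j(Z_i,Z_{i'})(R_i-R_{i'}).$$

The weights $\omega_{i'}$ are bounded. To bound the second moment of such a vector, condition instead on $\mathcal H$ and observation $i'$. Let $\mathcal C$ be the $\delta_j$-cell of $Z_{i'}$, and put

$$\Xi=1+\|e\|_\infty^2+R_{i'}^2+\delta_j^{-d}\int_{\mathcal C}U^2 .$$

The $A_{ii'}$ are now independent over $i$, with second moments at most $C\delta_j^{-d}\Xi$. They vanish unless $Z_i\in\mathcal C$, which has probability at most $C\delta_j^d$. By Cauchy–Schwarz their squared means are at most $C\Xi$. Moreover, $\mathbb E[\Xi\mid\mathcal G]\le C(1+\mathcal E^2)$. Hence

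$$\Big\|\sum_iw_{ij}(V_{ij}-\bar V_{ij})\Big\|_*^2\le\frac{C(1+\mathcal E^2)}N\Big\{\Big(\sum_i|w_{ij}|\Big)^2+\delta_j^{-d}\sum_iw_{ij}^2\Big\}. \tag{A1.8}$$

The square roots of these bounds sum over $j$ to at most $C(1+\mathcal E)\mathcal V$. Together with (A1.4), (A1.6) and (A1.7), this proves (A1.1).

### 6.5 The Constants of Integration

A Taylor expansion of $g$ and Lemma A1.1(c) give $\|\theta_3^{or}(x)-g'(x)\|_*\le C\mathcal O$. So $\sup_x\|\hat e'(x)\|_*$ obeys the bound in (A1.2). Also $\hat e_\lambda(0)=0$.

By step 4 and (A1.3), the average of $\hat e_T(X_i)$ over $I_3$ is the $T$-part of

$$-\frac1{n_3}\sum_i\{\Sigma_i^{-1}P_i\varepsilon_i+\xi_{i0}+V_{i0}-\bar V_{i0}\}.$$

The first sum has norm at most $Cn_3^{-1/2}$. The other two are bounded as the level $j=0$ above, with $1/n_3$ in place of $w_{i0}$. The property $\sum_iw_{i0}=0$ is not needed here, because the first two terms of (A1.5) themselves have norm at most $C\eta\mathcal E$.

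Finally, $|\hat e_T(0)|$ is at most the modulus of this average plus $\int_0^1|\hat e'|$. This proves (A1.2). ■

### 6.6 Proof of Theorem 4.1 and Corollary 4.2

*Step 1: The conditions $s\le1+2\alpha$ and $d<d^*$ imply (4.4).* We have $1\le dv\le2$, so by Lemma A1.3(b) the minimum in (4.4) equals $sv$.

For $u>0$ put $m=1+r_0/u\ge\beta$. Lemma A1.3(a) gives $r(m)>r_0$, which rearranges to $v>u\tau(m)$. The function $y\mapsto\max\{a+sy,(s+\alpha)y\}$ is strictly increasing and is at least $m$ at $y=\tau(m)$. Hence

$$\max\{au+sv,(s+\alpha)v\}>um=u+r_0 .$$

For $u=0$, use $\lim_{m\to\infty}r(m)=2(s+\alpha)/(2(s+\alpha)+d)\ge r_*>r_0$. This rearranges to $(s+\alpha)v>r_0$.

*Step 2: Iteration.* Uniformly in $j$, we have $b_j=n^{-u+o(1)}$ and $\delta_j=n^{-v+o(1)}$ for some pair $(u,v)$ as in (4.4). By compactness, (4.4) holds with a fixed positive margin. Therefore $\mathcal B\le n^{-r_0-c}$.

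Since $NH^d\asymp\log^4n$, the choice (4.3) gives

$$\mathcal V\le h^{-1}N^{-1/2}+C(n_3h^3)^{-1/2}/\log n .$$

In every sweep, then, $\mathcal O+\mathcal V\le n^{-r_0+o(1)}$ and $C\mathcal K\le n^{-c}$. The initial error is bounded. Iterating (A1.2) shows that the input of the last sweep has $\mathcal E\le n^{-r_0+o(1)}$.

In the last sweep $n_3/n\to1$. Every term on the right of (A1.1) is then $o((nh^3)^{-1/2})$.

*Step 3: Passing to the full sample.* Let $w$ and $w^\circ$ be the weight vectors of $\theta^{or}$ and $\theta_3^{or}(x_0)$, the latter extended by zeros. Both are supported in the same window and return the exact slope of polynomials of degree at most $p$. Among all such vectors $w$ has minimal Euclidean norm. Hence

$$|w-w^\circ|^2=|w^\circ|^2-|w|^2 .$$

The numbers $nh^3|w|^2$ and $n_3h^3|w^\circ|^2$ are corresponding diagonal entries of the inverses of two normalized moment matrices. By Chebyshev's inequality, both matrices converge in probability to $f(x_0)$ times the same positive definite matrix, uniformly over $\mathcal M$. Thus $|w-w^\circ|=o_P((nh^3)^{-1/2})$.

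This bounds the noise in $\theta^{or}-\theta_3^{or}(x_0)$. The Taylor remainders of $g$ contribute

$$O_P(h^\beta\sqrt{nh})\,|w-w^\circ|=o_P((nh^3)^{-1/2}),$$

because $nh^{2\beta+1}=O(1)$. The theorem follows. ■

For the corollary, convergence of the moment matrix gives

$$nh^3\sum_i w_i^2\xrightarrow{P}\frac1{\kappa_2f(x_0)},\qquad h^{-2}\sum_i w_i(X_i-x_0)^3\xrightarrow{P}\frac{\kappa_4}{\kappa_2}.$$

It also gives $\max_i w_i^2/\sum_i w_i^2\xrightarrow{P}0$. Expand $g$ to third order in (2.2), and apply Lindeberg's theorem conditionally on the $X_i$. ■

### 6.7 Proof of Theorem 4.3

Let $b\,\Delta(b)$ be the common value of the two sides of (4.5). Solving that equation gives

$$\Delta(b)=\min\Big\{n^{-\frac{2s}{2s+d}}\,b^{\frac{(a-1)d-3s}{2s+d}},\ \ b^{-1}(n^2b)^{-\frac{s+\alpha}{2(s+\alpha)+d}}\Big\}.$$

We claim that $\Delta(b)\le n^{-\bar r}$ on $[h,1]$. For $b<1$ define $m\ge\beta$ by $b^{m-1}=n^{-\bar r}$, and try $\delta=b^{\tau(m)}$ in (4.5).

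The left side is then at most $b^m$, by the definition of $\tau$. The right side is at most $b^m$ too, because

$$b^{2m+1+d\tau(m)}=n^{-2\bar r/r(m)}\ge n^{-2}.$$

The two sides are monotone in opposite directions, so their common value is at most $b^m$. This proves the claim for $b<1$, and continuity gives it at $b=1$.

If $(a-1)d\ne3s$, then $\Delta$ is the minimum of two powers of $b$ with nonzero exponents. Hence $\sum_j\Delta(b_j)\le Cn^{-\bar r}$. Otherwise this sum is at most $Cn^{-\bar r}\log n$.

The claim also gives $\delta(b_j)^d\ge n^{-2+2\bar r}$, so that $H^2\le\delta_j\le H$. By Lemma A1.3(b), $\mathcal B\le C\sum_j\Delta(b_j)$. Since $N\asymp n_3\asymp n$ and $h\ge n^{-1/(2\beta+1)}$, we also have

$$\mathcal O\le Cn^{-\bar r},\qquad \mathcal V\le C\Big((nh^3)^{-1/2}+\sum_j\Delta(b_j)\Big).$$

Thus $C\mathcal K\le n^{-c}$ for large $n$, with $c>0$ independent of $M$. Choose $M\ge1/c$ and iterate (A1.2). After truncation, the exceptional event of Lemma A1.1 adds only $O(n^{-2})$ to the mean squared error. ■

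## 7 Appendix 2

**Proof of Theorem 4.4**

Let the entries of $T_i$ be independent random signs, independent of everything else. Let all coordinates of $g$ except $k$ vanish, and let $\varepsilon_i$ have the standard normal density $\varphi$. A distribution is then given by a triple $(f,k,l)$.

Fix an infinitely differentiable triple $(f_0,k_0,l_0)$ with $f_0>0$, and an integer $\nu$. The constants below may depend on these choices.

*Step 1: The perturbations.* Let $\psi^{(0)}$ be smooth, supported in $[-1,1]$ and equal to $v$ for $|v|\le1/2$. Following Prouhet's construction, put

$$\psi^{(i+1)}(v)=\psi^{(i)}(v)-\psi^{(i)}(v-3^{i+1}),\qquad\psi=\psi^{(\nu)}.$$

The two terms have disjoint supports, so odd powers obey the same recursion. Each step adds one vanishing moment. Hence

$$\int v^i\psi(v)^m\,dv=0\qquad(0\le i<\nu,\ m\text{ odd}). \tag{A2.1}$$

Let $\tilde\psi$ be a smooth probability density supported in $[-3,-2]$. Put $\psi_b(x)=\psi((x-x_0)/b)$, and define $\tilde\psi_b$ likewise.

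Choose a smooth $\phi$ supported in $[-1,1]^d$ with $\sum_{j\in\mathbb Z^d}\phi(z-j)^2=1$. Let the $\zeta_j$ be independent and uniform on $[-1,1]$. Put

$$\phi_j(z)=\phi(z/\delta-j),\qquad W(z)=\sum_j\zeta_j\phi_j(z).$$

With $\ell_i$ the orthonormal Legendre polynomials for this uniform law, define

$$\Lambda(y,t)=\sum_{i=0}^\nu\ell_i(y)\,\mathbb E\,\ell_i(\zeta_0+t),\qquad F(z,t)=\prod_j\Lambda(\zeta_j,t\phi_j(z)).$$

We have $\Lambda(y,0)=1$ and $\Lambda(-y,-t)=\Lambda(y,t)$. For every polynomial $\pi$ of degree at most $\nu$,

$$\mathbb E[\Lambda(\zeta_0,t)\pi(\zeta_0)]=\mathbb E\,\pi(\zeta_0+t).$$

For each $z$, at most $2^d$ factors of $F$ differ from one. Apply the last identity to each factor and use $\sum_j\phi_j^2=1$. This gives

$$\mathbb E\big[F(z,t)(W(z)-t)^i\big]=\mathbb E\,W(z)^i\qquad(0\le i\le\nu). \tag{A2.2}$$

For small $A,B,b,\delta>0$ define

$$f_\pm(x,z)=f_0(x,z)F(z,\pm A\psi_b(x))-\tilde\psi_b(x)\int f_0(x_0+bv,z)\{F(z,\pm A\psi(v))-1\}\,dv,$$

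$$k_\pm=k_0\mp AB\psi_b,\qquad l=l_0+BW .$$

These triples have three properties.

- Both $f_\pm$ have the same $Z$-marginal as $f_0$, for every $\zeta$.
- Replacing $\zeta$ by $-\zeta$ interchanges $f_+$ and $f_-$.
- Derivatives of $f_\pm-f_0$ of order $i$ in $x$ and $i'$ in $z$ are $O(Ab^{-i}\delta^{-i'})$.

In particular the $f_\pm$ are densities bounded away from zero. By interpolation, the Hölder norms in (A1) and (A3) of the perturbations of $f_0$, $k_0$ and $l_0$ are at most, respectively,

$$CA\max(b^{-a},\delta^{-\alpha}),\qquad CABb^{-\beta},\qquad CB\delta^{-s}. \tag{A2.3}$$

Let $\mathbb Q_\pm$ be the laws of the sample, averaged over $\zeta$.

*Step 2: The distance between the mixtures.*

**Lemma A2.1.** *If $A$, $B$, $b$ and $n\delta^d$ are below a small constant, the total variation distance satisfies*

$$\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)^2\le CA^2B^2b\,(n^2\delta^d+nB^{2\nu}+nb^{2\nu}).$$

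**Proof.** Subtract $k_0(X_i)+l_0(Z_i)$ from $Y_i$. Condition on the $Z_i$, whose law depends neither on $\zeta$ nor on the sign. Join two observations if $|Z_i-Z_{i'}|_\infty\le2\delta$, and call the connected components clusters.

Different clusters involve different $\zeta_j$, so both conditional mixtures factor over clusters. The squared total variation is at most the squared Hellinger distance, which is subadditive over factors. It therefore suffices to bound the expected sum over clusters of $\int(p_+-p_-)^2/p_+$. For a cluster of size $m$,

$$p_\pm=\mathbb E_\zeta\prod_{i=1}^mf_\pm(x_i\mid z_i)\,\varphi\big(y_i-BW(z_i)\pm AB\psi_b(x_i)\big).$$

Each factor is at least $ce^{-C|y_i|}\varphi(y_i)$. The factor and its derivatives $\partial_A$, $\partial_B$, $\partial_A\partial_B$ are bounded by $Ce^{C|y_i|}\varphi(y_i)$.

The difference $p_+-p_-$ vanishes at $A=0$. By the symmetry $\zeta\mapsto-\zeta$ it also vanishes at $B=0$. It is therefore bounded by $AB$ times the supremum of its mixed derivative. Moreover, it vanishes unless some $x_i$ lies within $Cb$ of $x_0$. Consequently

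$$\int(p_+-p_-)^2/p_+\le C^mA^2B^2b .$$

Counting spanning trees by Cayley's formula, the expected number of clusters of size $m\ge2$ is at most

$$\binom nm m^{m-2}(C\delta^d)^{m-1}\le ne^m(Cn\delta^d)^{m-1}.$$

For small $n\delta^d$, these clusters contribute at most $CA^2B^2b\,n^2\delta^d$ in total.

Single observations need a sharper bound. On the support of $\psi_b$,

$$p_\pm=f_0(x\mid z)\,\Phi(\pm A\psi_b(x),B),\qquad\Phi(t,B)=\mathbb E\big[F(z,t)\,\varphi(y-B(W(z)-t))\big].$$

By (A2.2), the derivatives of $\Phi$ in $B$ at $B=0$, up to order $\nu$, do not depend on $t$. Taylor's formula applied to $\partial_t\Phi$ gives

$$|p_+-p_-|\le CAB^{\nu+1}e^{C|y|}\varphi(y).$$

On the support of $\tilde\psi_b$ the two regression functions agree. The difference $F(z,t)-F(z,-t)$ is an odd polynomial in $t$ with bounded degree and coefficients. Expanding $f_0$ in $x$ and using (A2.1) gives $|f_+-f_-|\le CAb^\nu$. Since $\mathbb E_\zeta(f_+-f_-)=0$, we may subtract $\varphi(y)$ from the normal density inside the expectation. Hence

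$$|p_+-p_-|\le CABb^\nu e^{C|y|}\varphi(y).$$

Elsewhere $p_+=p_-$. Single observations thus contribute at most $CnA^2B^2b(B^{2\nu}+b^{2\nu})$. ■

*Step 3: Choice of the parameters.* Suppose $d\ge d^*$, that is, $r_*\le r_0$. Let $m\in\{\beta,\bar m\}$ attain $r_*$, and write $\tau=\tau(m)$. Then $\tau>0$, since otherwise $r(m)\ge2r_0$. Choose $\nu$ with $2\nu s\ge d$ and $2\nu>d\tau$. For small constants $c_1,\vartheta\in(0,1)$ put

$$b=C_0n^{-r_*/(m-1)},\qquad\delta=\vartheta b^\tau,\qquad A=c_1\vartheta^\alpha b^{m-s\tau},\qquad B=c_1\delta^s .$$

Here $C_0\ge1$. For part (ii) we take $C_0$ so large that $b\ge h$, which is possible because $r_*/(m-1)\le1/(2\beta+1)$.

The definition of $\tau$ gives $A\le c_1\min(b^a,\delta^\alpha)$. Also $AB=c_1^2\vartheta^{s+\alpha}b^m$ with $m\ge\beta$. All three bounds in (A2.3) are therefore at most $Cc_1$, whatever the value of $\vartheta$.

The product $n^2b^{2m+1+d\tau}$ is constant. Furthermore $nb^{2m+1}\ge1$, because $r_*\le r_0\le(m-1)/(2m+1)$. It follows that $n\delta^d\le C\vartheta^d$. For large $n$ we also have $B^{2\nu}+b^{2\nu}\le2\delta^d$. Lemma A2.1 now gives

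$$\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le C\vartheta^{s+\alpha+d/2}, \tag{A2.4}$$

while

$$k_\pm'(x_0)=k_0'(x_0)\mp\Delta_n,\qquad \Delta_n=c_1^2\vartheta^{s+\alpha}C_0^{m-1}n^{-r_*}.$$

Choose $\vartheta$ so that (A2.4) is at most $1/2$. The errors of any test between the two mixtures then sum to at least $1/2$. So for any estimator, some member of the two families satisfies

$$\mathbb P(|\check\theta-\theta|\ge\Delta_n)\ge1/4. \tag{A2.5}$$

*Step 4: Parts (i) and (ii).* Take $(f_0,k_0,l_0)=(1,0,0)$, and take $c_1$ so small that both families lie in $\mathcal M_0$. Then (A2.5) proves (i) for $d\ge d^*$.

For $d<d^*$ use the usual two points $f=1$, $l=0$, $k=\pm c_1b^\beta\psi_b$, with $b=n^{-1/(2\beta+1)}$. Their Kullback–Leibler divergence is $O(c_1^2)$, and their slopes at $x_0$ differ by $2c_1n^{-r_0}$. This completes (i).

For $d>d^*$, part (ii) follows from (i), because $\theta^{or}-\theta=O_P(n^{-r_0})$ uniformly.

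Now let $d=d^*$, so that $r_*=r_0$. Since $b\ge h$, the function $k_\pm$ is linear on the window of the oracle. The first coordinate $\theta_1^{or}$ therefore equals $\mp\Delta_n$ plus a variable that is centred normal given the regressors. Its conditional variance is at most $Cn^{-2r_0}$ with probability tending to one.

Averaging over $\zeta$, and with $c>0$ independent of $\vartheta$, we obtain

$$\mathbb P_-(\theta_1^{or}>\Delta_n/2)\ge\tfrac12+c\,\vartheta^{s+\alpha}-o(1),\qquad\mathbb P_+(\theta_1^{or}>-\Delta_n/2)\le\tfrac12+o(1).$$

Suppose $\sqrt{nh^3}(\check\theta-\theta^{or})\to0$ in probability, uniformly over $\mathcal M_0$. The event $\{\check\theta_1>0\}$ would then show that

$$\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\ge c\,\vartheta^{s+\alpha}-o(1).$$

For small $\vartheta$ this contradicts (A2.4).

*Step 5: Part (iii).* We construct smooth triples $\mathbb P_0,\mathbb P_1,\dots$ inductively, starting from $(1,0,0)$.

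Given $\mathbb P_{i-1}$ and a tolerance $t_i>0$, apply Step 3 around $\mathbb P_{i-1}$, with $c_1$ so small that the bounds in (A2.3) are at most $t_i$. Since $r'>r_*$, we can choose $n_i>n_{i-1}$ so large that $\Delta_{n_i}\ge2n_i^{-r'}$. Let $\mathbb P_i$ be a member satisfying (A2.5) at sample size $n_i$.

Next choose $t_{i+1}\le t_i/2$ so small that the following holds. Any further perturbation of total norm at most $2t_{i+1}$ changes $\theta$ by at most $n_i^{-r'}$, and changes the law of $n_i$ observations by at most $1/8$ in total variation.

If $t_1$ is small, the triples converge in the Hölder norms to some $\mathbb P\in\mathcal M_0$. For every $i$, at sample size $n_i$, this limit satisfies

$$\mathbb P(|\check\theta-\theta|\ge n_i^{-r'})\ge1/8 .$$

Taking $r'\in(r_*,r_0)$ gives the last assertion of the theorem. ■
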